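# Near-Optimal Adaptive Evaluation of Decision Tree Ensembles With Feature Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained tree ensemble has to be evaluated on test examples whose features carry a price. Pruning lowers the expected price, but it covers only a narrow family of acquisition rules. We compete with all adaptive rules, within factors that do not depend on the number of trees, the number of features or the prices. Suppose the trees have depth $d$ and some rule reaches squared loss $\ell$ at expected cost $B$. For independent features, a deterministic polynomial-time rule based on Shapley effects reaches loss $(1+\varepsilon)\ell$ at cost $(1+1/\varepsilon)\binom{d+1}{2}B$. A second rule uses only $d$ parallel rounds, tolerates weakly dependent features, and reaches a constant multiple of $\ell$ at cost $(1+\gamma)dB$. The factor $d$ is optimal under the Unique Games Conjecture, and beating $d-1$ is NP-hard. We also give a dimension-free guarantee for the classification error of the majority vote.

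## 1. Introduction

When a prediction depends on laboratory tests, sensor readings or slow feature extractors, obtaining the inputs can cost far more than running the model. Tree ensembles suit this setting because each tree asks only for the features on one path, and a feature bought for one tree is free for the others. A large ensemble may nevertheless ask for almost every feature.

Nan, Wang and Saligrama (2016a,b) reduce this cost by pruning the trees jointly. They show that a linear program finds the pruning that minimizes average tree error plus a multiple of the shared feature cost. Their motivating problem is broader: to find the most accurate adaptive decision rule that a budget allows. Restricting to prunings makes that problem tractable.

The restriction can be expensive. Section 4 gives $T$ trees of depth two that can be evaluated exactly at cost $2$, while every exact pruning costs at least $T$. We therefore ask how closely an efficient algorithm can approach the best acquisition rule of any kind.

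Our main contribution is to show that the depth $d$ governs the answer. Suppose some rule, however complicated, has expected cost at most $B$ and squared loss at most $\ell$ with respect to the ensemble's output. We obtain the following guarantees.

| | Features | Expected cost | Loss |
|---|---|---|---|
| Theorem 4.3 | independent | $(1+1/\varepsilon)\binom{d+1}{2}B$ | $(1+\varepsilon)\ell$ |
| Theorem 5.2 | condition number $\Gamma$ | $(1+\gamma)dB$ | $(4\Gamma(1+d/\gamma))^d\,\ell$ |

Both are purely multiplicative, so they apply at every accuracy down to exact evaluation. Theorem 6.1 shows that the factor $d$ cannot be lowered under the Unique Games Conjecture, whatever constant is allowed in the loss. Theorem 7.1 treats majority votes.

Unlike pruning, our rules need a model of the feature distribution and a limit on its dependence. Section 6 shows that some such limit is necessary.

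## 2. Related Work

Budgeted ensembles have been grown (Xu et al., 2012; Nan et al., 2015), pruned (Nan et al., 2016a,b), stopped early (Kalman and Moscovich, 2026), and used to propose the next feature (Yan, 2026). None of these methods bounds the ensemble's cost and loss against those of the best adaptive rule. Guarantees from adaptive submodularity (Golovin and Krause, 2011) require diminishing returns, which fail when features interact. Those for optimal decision trees (Cicalese et al., 2014) are logarithmic in the number of possible inputs, hence linear in the number of independent features.

The study of priced queries (Charikar et al., 2000) mostly concerns exact evaluation of special Boolean classes. For example, Deshpande et al. (2014) give a 3-approximation for linear threshold functions.

The closest result is due to Blanc, Lange and Tan (2021). For a Boolean function $g$ of uniform bits, they reach error $O(\varepsilon)$ at $\mathrm{Inf}(g)/\varepsilon^2$ times the optimal cost for error $\varepsilon$, where $\mathrm{Inf}$ is total influence. Their analysis uses the inequality of O'Donnell et al. (2005). The ratio diverges as the target error falls, and it is of order $\sqrt K/\varepsilon^2$ for a vote of $K$ stumps. We know of no earlier multiplicative guarantee for approximate evaluation of ensembles that depends on the depth alone.

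Several of our tools are borrowed. Paying for features gradually is the primal-dual method of Bar-Yehuda and Even (1981), which Deshpande et al. use adaptively. Lemma 4.2 is a step in the proof of the revealment theorem of Schramm and Steif (2010). Shapley effects were introduced by Owen (2014). At zero loss, the factor $d$ goes back to the maximal-monomial argument of Nisan and Smolensky and of Midrijanis (2004). Section 5 extends that argument to competitors that make errors and to dependent features.

## 3. Background and Notations

An example $x=(x_1,\dots,x_K)$ has law $\mu$, and feature $k$ costs $c_k\ge0$. Each feature has a finite range. For independent features this loses nothing, since the trees see only finitely many threshold cells and the rest of a feature can be simulated by private coins.

The ensemble is $f=\sum_{t=1}^T f_t$, where the tree $f_t$ has leaf values in $\mathbb R^M$. Weights such as $1/T$ are absorbed into the leaves. It has *depth* $d$ if every path tests at most $d$ distinct features. We write $\|g\|^2=\mathbb E|g|^2$ and $\mathrm{Var}(g)=\|g-\mathbb Eg\|^2$.

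A *policy* $\pi$ acquires features adaptively and may toss coins. Its *transcript* consists of its coins and observations. We use the following notation:

$Q_\pi\equiv$ the random set of features acquired.

$C(\pi)\equiv\mathbb E\sum_{k\in Q_\pi}c_k$, the expected cost.

$L(\pi)\equiv\mathbb E\,\mathrm{Var}(f\mid\text{transcript})$, the squared loss of the best prediction of $f(x)$ from the transcript.

Every pruning defines a policy, and its own output has squared loss at least $L(\pi)$. If $f(x)=\mathbb E[y\mid x]$, then $L(\pi)$ is the excess squared risk for the label $y$. A pair $(B,\ell)$ with $B>0$ is *feasible* if some policy has $C(\pi)\le B$ and $L(\pi)\le\ell$.

A *restriction* $\rho$ fixes the values of some features, and $g^\rho$ is the resulting function of the free ones. Given a transcript with observations $\rho$, the law of $x$ is $\mu$ conditioned on $\rho$.

Let $\pi^\rho$ be the policy for $f^\rho$ that runs $\pi$ and answers queries to fixed features from $\rho$. For a free feature $k$, let $\delta_k(\rho)$ be the probability that $\pi^\rho$ acquires $k$. Extra information cannot increase expected conditional variance. So if $\rho$ is produced by another policy with independent coins, then
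$$\mathbb E\,L(\pi^\rho)\le L(\pi).\tag{1}$$

Under a product law, each function has an orthogonal Hoeffding decomposition $g=\sum_{S\subseteq[K]}g_S$ (O'Donnell, 2014, Chapter 8). The component $g_S$ depends only on $x_S$ and has mean zero in each of those coordinates. Put $g^{=j}=\sum_{|S|=j}g_S$. The *degree* of $g$ is the largest $j$ with $g^{=j}\neq0$. A depth-$d$ ensemble and all its restrictions have degree at most $d$. We will use the following fact.

**(H)** If $g$ has degree at most $j$ and $\rho$ fixes the features in $Q$, then the level-$j$ components of $g^\rho$ are the $g_S$ with $|S|=j$ and $S\cap Q=\emptyset$.

Indeed, these components are unchanged by $\rho$, and every other component depends on fewer than $j$ free features.

## 4. Adaptive Evaluation with Feature Costs

In this section the features are independent, with arbitrary marginals. We begin with two natural approaches that fail even at unit costs.

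The first is optimal pruning. Let $x_0$ be Bernoulli$(1/T)$ and let $x_1,\dots,x_T$ be fair bits. Tree $t$ tests $x_t$, tests $x_0$ if $x_t=1$, and outputs $x_tx_0$. The policy that acquires $x_0$, and acquires the rest only when $x_0=1$, has cost $2$ and loss $0$. A pruning that keeps $m$ root splits costs at least $m$ and has loss at least $(T-m)/(4T)$.

The second is to buy the feature with the largest immediate reduction in variance. Take $f=x_1x_2+\eta\sum_{k\ge3}x_k$ on uniform signs, with $\eta$ tiny. This rule buys all $K-2$ nearly useless features before the two that matter.

A feature should therefore receive credit for its interactions, and that credit should respond to what has been observed.

**Payment policies.** Give each feature a balance, initially zero, and run a virtual clock $s$. The balance of an unacquired feature $k$ grows at a rate $u_k(s)\ge0$ determined by the current transcript. The feature is acquired when its balance reaches $c_k$, and its rate is zero from then on. Let $\rho_s$ be the restriction observed by time $s$, and let $\pi_\tau$ be the policy that stops at time $\tau$.

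**Lemma 4.1.** *For every payment policy and every policy $\pi$,*
$$C(\pi_\tau)\le\int_0^\tau\mathbb E\sum_ku_k(s)\,ds,\qquad \int_0^\tau\mathbb E\sum_k\delta_k(\rho_s)u_k(s)\,ds\le C(\pi).$$

*Proof.* The first bound holds because each acquired feature has been paid in full. For the second, run $\pi$ on the same example with independent coins. No balance exceeds its price, so
$$\int_0^\tau\sum_{k\in Q_\pi}u_k(s)\,ds\le\sum_{k\in Q_\pi}c_k.\tag{2}$$
Given the transcript of $\pi_s$, the rate $u_k(s)$ is fixed, and a free feature $k$ lies in $Q_\pi$ with probability $\delta_k(\rho_s)$. Take expectations in (2). ∎

The next lemma shows that a policy cannot explain much variance while rarely touching the components that carry it.

**Lemma 4.2** (after Schramm and Steif). *Let a policy acquire feature $k$ with probability $\delta_k$, and let $P$ denote conditional expectation given its transcript. For every $g$ and every $j\ge1$,*
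$$\|Pg^{=j}\|^2\le a_j:=\sum_{|S|=j}\|g_S\|^2\sum_{k\in S}\delta_k.$$

*Proof.* Let $Q$ be the acquired set. Given the transcript, the free features keep their product law. By (H), the conditional variance of $g^{=j}$ is at least the sum of $\|g_S\|^2$ over $|S|=j$ with $S\cap Q=\emptyset$. The law of total variance gives
$$\|Pg^{=j}\|^2\le\sum_{|S|=j}\|g_S\|^2\Pr(S\cap Q\ne\emptyset)\le a_j.\qquad∎$$

The *Shapley effect* of feature $k$ on $g$ is
$$\mathrm{Sh}_k(g)=\sum_{S\ni k}\frac{\|g_S\|^2}{|S|},\qquad\text{so that}\qquad\sum_k\mathrm{Sh}_k(g)=\mathrm{Var}(g).$$
The **Shapley policy** is the payment policy with $u_k(s)=\mathrm{Sh}_k(f^{\rho_s})$.

In the pruning example above, $x_0$ has an effect of order $T$ and every other feature has an effect of order $1/T$. The policy buys $x_0$ first, and all rates vanish if $x_0=0$.

We can now state the first main result. Put $\kappa=d(d+1)/2$.

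**Theorem 4.3.** *Let $f$ have depth $d$ and let the features be independent. For every policy $\pi$ and every $\tau>0$, the Shapley policy satisfies*
$$C(\pi_\tau)\le\kappa\,C(\pi)+\tau L(\pi),\qquad L(\pi_\tau)\le L(\pi)+\kappa\,C(\pi)/\tau .$$
*In particular, if $(B,\ell)$ is feasible, $\varepsilon>0$ and $\tau=\kappa B/(\varepsilon\ell)$, then*
$$C(\pi_\tau)\le(1+1/\varepsilon)\kappa B,\qquad L(\pi_\tau)\le(1+\varepsilon)\ell.$$

*Proof.* Fix $\rho$ and apply Lemma 4.2 to $g=f^\rho$ and the policy $\pi^\rho$. By the triangle and Cauchy–Schwarz inequalities,
$$\mathrm{Var}(g)-L(\pi^\rho)=\Big\|\sum_{j=1}^dPg^{=j}\Big\|^2\le\Big(\sum_{j=1}^dj\Big)\Big(\sum_{j=1}^d\frac{a_j}{j}\Big)=\kappa\sum_k\delta_k(\rho)\,\mathrm{Sh}_k(g).\tag{3}$$
Set $\rho=\rho_s$, take expectations and integrate over $s$. Since $\mathbb E\,\mathrm{Var}(f^{\rho_s})=L(\pi_s)$, inequality (1) and Lemma 4.1 give
$$\int_0^\tau L(\pi_s)\,ds\le\tau L(\pi)+\kappa\,C(\pi).\tag{4}$$
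The rates sum to $\mathrm{Var}(f^{\rho_s})$, so the left side is the expected total payment, which is at least $C(\pi_\tau)$. It is also at least $\tau L(\pi_\tau)$, because $L(\pi_s)$ is nonincreasing. This proves both bounds.

When $\ell=0$, let $\tau\to\infty$. There are finitely many examples and purchases, so $\pi_\tau$ is eventually constant. ∎

The order of purchases does not depend on $B$, $\ell$ or $\varepsilon$. One nested family of policies therefore serves all budgets.

It is also unnecessary to know $\ell$. Choose $\tau$ so that the expected total payment equals $A=(1+1/\varepsilon)\kappa B$. For any $\pi$ with $C(\pi)\le B$, inequality (4) gives $\tau L(\pi)\ge A/(1+\varepsilon)$, while $\tau L(\pi_\tau)\le A$. Hence $L(\pi_\tau)\le(1+\varepsilon)L(\pi)$. If the expected payment never reaches $A$, running to the end gives zero loss at cost at most $A$.

The same order handles a budget that must hold on each example.

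**Corollary 4.4.** *Suppose $|f|\le1$ and $\pi$ never spends more than $B$. Let $\alpha=(1+1/\varepsilon)\kappa$ and let $j$ be a positive integer. The Shapley policy, stopped when its total payment reaches $2j\alpha B$, has loss at most $(1+\varepsilon)L(\pi)+2^{-j}$.*

*Proof.* Divide the rates by their sum whenever it is positive. This preserves the order of purchases and makes time equal to money paid.

Call $\rho$ *good* if $\mathrm{Var}(f^\rho)\le(1+\varepsilon)L(\pi^\rho)$. At any other restriction, (3) gives $\sum_k\delta_k(\rho)u_k\ge1/\alpha$. The right side of (2) is always at most $B$. So, given the transcript at any time $s$, the expected further time spent at restrictions that are not good is at most $\alpha B$.

By Markov's inequality, a good restriction occurs in $[s,s+2\alpha B]$ with conditional probability at least $1/2$. The probability that none occurs by time $2j\alpha B$ is thus at most $2^{-j}$. By (1), stopping at the first good restriction or at this deadline gives the claimed loss. Continuing to the deadline cannot increase it. ∎

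**Complexity:** A leaf $h$ has a value $v_h$ and a box $\prod_kR_{h,k}$. For two leaves $h,h'$, put
$$q_k=\mu_k(R_{h,k})\,\mu_k(R_{h',k}),\qquad e_k=\mu_k(R_{h,k}\cap R_{h',k})-q_k,$$
where the marginal $\mu_k$ is replaced by a point mass once $k$ is acquired. Expanding the box indicators gives $\|f_S\|^2=\sum_{h,h'}\langle v_h,v_{h'}\rangle\prod_{k\in S}e_k\prod_{k\notin S}q_k$. Hence
$$\mathrm{Sh}_k=\sum_{h,h'}\langle v_h,v_{h'}\rangle\,e_k\int_0^1\prod_{l\ne k}(q_l+ze_l)\,dz.$$
Jiang et al. (2024) use similar sums over pairs of leaves.

For each pair, at most $2d$ factors differ from $1$ and at most $d$ of the $e_k$ are nonzero. With $n$ leaves in all, the rates take $O(n^2(M+d^3))$ arithmetic operations. They change at most $K$ times, and the purchase times solve a triangular linear system. The policy thus runs in time polynomial in the whole input, including $d$.

## 5. Parallel Ensemble Evaluation

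We next lower the budget factor to $d$, at the price of a larger constant in the loss. The new policy fetches features in $d$ batches and does not need independence.

Fix a reference product law $\nu$ of full support. In this section Hoeffding components and the norm $\|\cdot\|_\nu$ refer to $\nu$. All other expectations and norms refer to $\mu$.

For $0<\lambda\le\Lambda$, call $\mu$ *$(\lambda,\Lambda)$-regular* if the following holds for every restriction $\rho$ of positive probability, every $1\le j\le d$, and every real function $g$ of degree at most $j$ in the free features:
$$\mathrm{Var}(g\mid\rho)\ge\lambda\|g^{=j}\|_\nu^2,\qquad\min_{\deg h<j}\mathbb E[(g-h)^2\mid\rho]\le\Lambda\|g^{=j}\|_\nu^2.\tag{5}$$
Both bounds extend to vector-valued $g$ by summing over coordinates. The *condition number* is $\Gamma=\Lambda/\lambda$. Independent features have $\Gamma=1$, with $\nu=\mu$. The next lemma gives dependent examples in which $\Gamma$ does not grow with $K$.

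**Lemma 5.1.** *Let $\mu(x)\propto\exp(\sum_{\{k,l\}}J_{kl}x_kx_l+\sum_k\theta_kx_k)$ on $\{\pm1\}^K$. Suppose the interaction graph has maximum degree $\Delta$, and that $|\theta_k|\le H$ and $\sum_l|J_{kl}|\le\beta<1$ for all $k$. Then $\mu$ is regular with respect to the uniform law, with*
$$\lambda=\cosh(H+2\Delta)^{-2d},\qquad\Lambda=d!\,(1-\beta)^{-d}.$$

*Proof.* Write $g=\sum_S\hat g(S)\prod_{k\in S}x_k$, so that $\|g^{=j}\|_\nu^2=\sum_{|S|=j}\hat g(S)^2$.

For each edge choose $a\in[0,2]$ with $\cosh2a=e^{2|J_{kl}|}$. Then
$$e^{J_{kl}x_kx_l}\ \propto\ \sum_{\sigma=\pm1}\exp\big(\sigma a(x_k+\mathrm{sgn}(J_{kl})x_l)\big).$$
This introduces one auxiliary sign per edge. Given these signs and $\rho$, the free features are independent, each with variance at least $\cosh(H+2\Delta)^{-2}$. Under that product law, the level-$j$ components of $g$ are $\hat g(S)\prod_{k\in S}(x_k-\mathbb Ex_k)$. The law of total variance now gives the first bound in (5).

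The Dobrushin matrix of $\mu$ conditioned on $\rho$ has entries at most $|J_{kl}|$, hence spectral radius at most $\beta$. The Poincaré inequality of Wu (2006) then states that, under this conditional law, every function $q$ satisfies
$$(1-\beta)\mathrm{Var}(q)\le\sum_k\mathbb E\,\mathrm{Var}(q\mid x_{-k})\le\sum_k\mathbb E(\partial_kq)^2,$$
where $\partial_k$ differentiates the multilinear expansion.

We iterate this inequality, as in Adamczak and Wolff (2015). Let $q$ have degree at most $j$ and the same level-$j$ coefficients as $g$. Choose its lower coefficients $\hat q(A)$, in decreasing order of $|A|$, so that $\mathbb E\,\partial_Aq=0$ for all $|A|<j$. Put $N_i=\sum_{|A|=i}\mathbb E(\partial_Aq)^2$. Applying the inequality to each $\partial_Aq$ gives $(1-\beta)N_i\le(i+1)N_{i+1}$ for $i<j$. Hence
$$\mathbb Eq^2\le j!\,(1-\beta)^{-j}\|g^{=j}\|_\nu^2.$$
Take $h=g-q$. ∎

**The $d$-round policy.** Given $B$, $\ell$ and $\gamma>0$, set
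$$r=1+\sqrt{\Gamma(1+d/\gamma)},\qquad\ell_j=r^{2(d-j)}\ell,\qquad\tau_j=\frac{\gamma\lambda B}{d\,\ell_j}.$$
Start with $g_d=f$ and zero balances. For $j=d,\dots,1$, round $j$ begins with a function $g_j$ of degree at most $j$ in the free features.

1. Give each set $S$ of $j$ free features the weight $w_S=\|(g_j)_S\|_\nu^2$. Call $S$ *open* while none of its features is paid in full.
2. For a time $\tau_j$, raise the balance of each feature $k$ at rate $u_k=\sum_{S\ni k,\ S\text{ open}}w_S$. Balances carry over between rounds.
3. Fetch all newly paid features in one batch, obtaining the cumulative restriction $\rho$.
4. Let $g_{j-1}$ be a least-squares approximation to $g_j^\rho$ of degree less than $j$, under $\mu$ conditioned on $\rho$.

The output is the constant $g_0$. Step 2 needs no new feature values, which is why one batch per round suffices.

**Theorem 5.2.** *Let $f$ have depth $d$, let $\mu$ have condition number $\Gamma$, and let $(B,\ell)$ be feasible. The $d$-round policy has expected cost at most $(1+\gamma)dB$, and*
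$$\mathbb E|f-g_0|^2\le\big(4\Gamma(1+d/\gamma)\big)^d\,\ell.$$

*Proof.* Assume first that $\ell>0$. Let $\pi$ witness feasibility and run it on the same example. Regard $g_j$ as the random variable obtained by evaluating the current function at $x$. We show by downward induction that
$$\|f-g_j\|\le\sqrt{\ell_j}-\sqrt\ell.\tag{6}$$
This holds for $j=d$.

At time $s$ of round $j$, let $W(s)$ be the total weight of the open sets. Let $W^*(s)$ be the total weight of those open sets that are also disjoint from $Q_\pi$.

Let $\mathcal G$ be the transcript of $\pi$ together with the values of all features that we have paid for by this time. It is itself the transcript of a policy, and it determines the function $g_j$. By (H), the level-$j$ part of $g_j$ restricted to $\mathcal G$ has squared $\nu$-norm $W^*(s)$. The first bound in (5), the triangle inequality and (6) give
$$\lambda\,\mathbb EW^*(s)\le\mathbb E\,\mathrm{Var}(g_j\mid\mathcal G)\le\Big(\sqrt{\mathbb E\,\mathrm{Var}(f\mid\mathcal G)}+\|f-g_j\|\Big)^2\le\ell_j.$$

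Every other open set contains a feature of $Q_\pi$, so $W(s)-W^*(s)\le\sum_{k\in Q_\pi}u_k(s)$. Let $b_j$ be the expected amount paid toward features of $Q_\pi$ during round $j$. Then
$$\int_0^{\tau_j}\mathbb EW(s)\,ds\le b_j+\frac{\tau_j\ell_j}{\lambda}=b_j+\frac{\gamma B}{d}.\tag{7}$$
Because balances carry over, (2) gives $\sum_jb_j\le B$.

The function $W$ is nonincreasing, so (7) implies
$$\mathbb EW(\tau_j)\le\frac{B+\gamma B/d}{\tau_j}=\frac{(1+d/\gamma)\ell_j}{\lambda}.$$
By (H) and the second bound in (5),
$$\|g_j-g_{j-1}\|^2\le\Lambda\,\mathbb EW(\tau_j)\le(r-1)^2\ell_j.$$
The triangle inequality now gives (6) for $j-1$. At $j=0$ we obtain loss at most $r^{2d}\ell$, and $r^2\le4\Gamma(1+d/\gamma)$.

In round $j$ the rates sum to $jW(s)\le dW(s)$. Summing (7) over the rounds bounds the expected cost by $d(B+\gamma B)$.

If $\ell=0$, run each round until $W=0$. The same induction gives $W^*=0$ and $g_j=f$ almost surely, and the cost is at most $dB$. ∎

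**Complexity:** For independent features, expand each leaf into at most $2^d$ Hoeffding terms. Step 4 then substitutes the observed values and deletes the remaining level-$j$ terms, so the running time is $2^{O(d)}$ times a polynomial. For dependent features, Step 4 solves a linear system. It takes polynomial time for fixed $d$, given the conditional marginals of $\mu$ on sets of at most $2d$ features.

## 6. Optimality of the Budget Factor

An *$(\alpha,F)$-approximation* takes $f,\mu,c,B,\ell$ as input and executes a deterministic policy in polynomial time per example. Whenever $(B,\ell)$ is feasible, that policy must have cost at most $\alpha B$ and loss at most $F\ell$. For fixed $d$ and independent features, Theorem 5.2 provides one, with constant $F$, for every $\alpha>d$.

We use two known results on minimum vertex cover in $d$-uniform hypergraphs. For $d\ge3$, approximation within any constant below $d-1$ is NP-hard (Dinur et al., 2005). For $d\ge2$, the Unique Games Conjecture implies that approximation within any constant below $d$ is NP-hard (Khot and Regev, 2008).

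**Theorem 6.1.** *Assume $\mathrm P\ne\mathrm{NP}$ and let $F\ge1$ be any constant. For depth $d\ge3$ there is no $(\alpha,F)$-approximation with $\alpha<d-1$. Under the Unique Games Conjecture, for $d\ge2$ there is none with $\alpha<d$. Both statements hold for unit costs and i.i.d. binary features.*

*Proof.* Take a nonempty $d$-uniform hypergraph on $[K]$ and a constant $\eta\in(0,1/2)$. Let the features be Bernoulli$(p)$ with $p=\eta/K$. For each edge $e$, include a tree of depth $d$ that computes $\prod_{k\in e}x_k$.

Let $v$ be the size of a minimum vertex cover. Consider the policy that acquires this cover, stops if all its values are zero, and otherwise acquires everything. Its loss is zero and its cost is at most $v+vpK$. Thus $B=(1+\eta)v$ and $\ell=p^d/(5F)$ form a feasible pair.

Run the approximation with these parameters on the all-zero example, and let $Q$ be the set it acquires. That example has probability at least $1-\eta$, so
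$$|Q|\le\alpha\,\frac{1+\eta}{1-\eta}\,v.$$

Suppose $Q$ misses an edge $e$. Then the all-zero example and the indicator vector of $e$ produce the same transcript. They have $f$-values $0$ and $1$, and each has probability at least $p^d/2$. The loss is therefore at least $p^d/4>F\ell$, a contradiction. So $Q$ is a vertex cover.

Trying every $v\in[K]$ and keeping the smallest cover found approximates vertex cover within $\alpha(1+\eta)/(1-\eta)$. For small $\eta$ this contradicts the results quoted above. ∎

The reduction also shows why dependence must be limited. Add each product $\prod_{k\in e}x_k$ as a new feature with a prohibitive price, and replace its tree by a stump on that feature. The argument is unchanged, but the depth is now $1$ for every edge size. For unrestricted feature distributions, therefore, no constants $(\alpha,F)$ are achievable even for stumps unless $\mathrm P=\mathrm{NP}$.

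## 7. Majority Vote

We return to independent features and take $f$ real-valued. Let the label $y\in\{\pm1\}$ satisfy $\mathbb E[y\mid x]=g(x)=\psi(f(x))$, where $\psi:\mathbb R\to[-1,1]$ is nondecreasing and efficiently computable. With $\psi=\mathrm{sgn}$ the target is the weighted majority vote. With $\psi=\tanh$ it is a boosted logistic model. The least error attainable from the transcript of $\pi$ is
$$\mathrm{err}(\pi)=\tfrac12\big(1-\mathbb E\,|\mathbb E[g\mid\text{transcript}]|\big).$$

Let $A_d(m)$ be the largest average sensitivity of a degree-$d$ polynomial threshold function of $m$ uniform bits. Kane (2014) proved
$$A_d(m)\le\sqrt m\,(\log m)^{O(d\log d)}\,2^{O(d^2\log d)}.$$

**Theorem 7.1.** *Let $f$ have depth $d$, let $B>0$ and $\varepsilon\in(0,1)$, and let $m\ge2$ satisfy $A_d(m)\le\varepsilon m/2$. There is a randomized policy that spends at most $2m^2B/\varepsilon$ on every example and has error at most $\mathrm{err}(\pi)+2\varepsilon$ for every $\pi$ with $C(\pi)\le B$. It runs in time polynomial in the input size, $\log m$ and $1/\varepsilon$.*

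For fixed $d$, Kane's bound makes the budget factor $\varepsilon^{-5}$ up to logarithms. The bound $A_d(m)\le8d\sqrt m$ announced in a recent preprint (OpenAI, 2026) would make it $O(d^4/\varepsilon^5)$.

*Proof.* Obtain $x'$ from $x$ by resampling each feature independently with probability $1/m$. With $\theta=1-1/m$, put
$$Ng(x)=\mathbb E[g(x')\mid x]=\sum_j\theta^jg^{=j}(x).$$

*Noise stability.* We use the block argument of Peres (2004), as extended to product laws by Blais et al. (2010). Draw two independent examples and assign each feature to one of $m$ blocks uniformly at random. For $z\in\{0,1\}^m$, build an example by taking block $b$ from the first or the second according to $z_b$. As a function of $z$, the ensemble has degree at most $d$. Flipping a random bit of a uniform $z$ produces a pair distributed as $(x,x')$.

So for each $a\in[-1,1]$, the indicator of $g>a$ differs between $x$ and $x'$ with probability at most $A_d(m)/m$. Integrating over $a$ gives
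$$\mathbb E|g-Ng|\le\mathbb E|g(x)-g(x')|\le\varepsilon.\tag{8}$$

*Rates.* Define $I_k(g)=\sum_{S\ni k}\theta^{|S|}\|g_S\|^2$. Since $j\theta^j\le m(1-\theta^j)$ and $|g|\le1$,
$$\sum_kI_k(g)\le m\,\mathbb E[g\,(g-Ng)]\le m\varepsilon.\tag{9}$$
In the notation of Lemma 4.2, Cauchy–Schwarz gives
$$\|PN(g-\mathbb Eg)\|^2\le\Big(\sum_{j\ge1}\theta^j\Big)\Big(\sum_{j\ge1}\theta^ja_j\Big)\le m\sum_k\delta_kI_k(g).$$
Combining this with (8),
$$\mathbb E|Pg|\le|\mathbb Eg|+\varepsilon+\Big(m\sum_k\delta_kI_k(g)\Big)^{1/2}.\tag{10}$$
Inequalities (8)–(10) hold equally for every restriction $g^\rho$.

*The policy.* Let $x^{(k)}$ be $x$ with feature $k$ freshly resampled. Then $I_k(g)=\mathbb E[(g(x)-g(x^{(k)}))\,g(x')]$, which is the mean of a bounded variable.

At the start and after each purchase, estimate every $I_k(g^\rho)$ within $\varepsilon/K$ by sampling, add $\varepsilon/K$, and use the results as payment rates. Polynomially many samples make all estimates in a run accurate with probability at least $1-\varepsilon$. Accurate rates are at least $I_k(g^\rho)$ and, by (9), sum to at most $2m\varepsilon$. If a rate is negative or the sum exceeds $2m\varepsilon$, set all rates to zero.

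Stop at $\tau=mB/\varepsilon^2$. The payment is then always at most $2m\varepsilon\tau=2m^2B/\varepsilon$.

*The error.* Apply (10) to $g^{\rho_s}$ and $\pi^{\rho_s}$ when the current estimates are accurate. Otherwise use the trivial bound $\mathbb E|Pg^{\rho_s}|\le1$. Extra information cannot increase the least error, so taking expectations gives
$$1-2\,\mathrm{err}(\pi)\le1-2\,\mathrm{err}(\pi_s)+2\varepsilon+\Big(m\,\mathbb E\sum_k\delta_k(\rho_s)u_k(s)\Big)^{1/2}.$$
Average over $s\in[0,\tau]$. By Lemma 4.1 and concavity, the last term averages to at most $\sqrt{mB/\tau}=\varepsilon$. Since $\mathrm{err}(\pi_s)$ is nonincreasing, $\mathrm{err}(\pi_\tau)\le\mathrm{err}(\pi)+3\varepsilon/2$.

Finally, output the sign of a sampled estimate of $\mathbb Eg^{\rho_\tau}$ with mean absolute error at most $\varepsilon/2$. This adds at most $\varepsilon/2$ to the error. ∎

## 8. Conclusion

For independent or well-conditioned features, the best adaptive acquisition rule for a tree ensemble can be approximated with no dependence on the number of trees or features. When a constant factor in the loss is acceptable, the optimal budget factor under the Unique Games Conjecture is the depth $d$, and $d$ rounds of acquisition suffice to approach it. For independent features, paying at the rate of the Shapley effects reaches $1+\varepsilon$ times the optimal loss with a budget factor of $(1+1/\varepsilon)\binom{d+1}{2}$. We leave open whether the quadratic dependence on $d$ is needed at that accuracy.
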